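\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\inter}{int}

\title{Zero-Sum Deterministic Impulse Controls Games in Infinite Horizon: Existence of the Value for All Data Is Undecidable in Dimension Two and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
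We consider a two-player zero-sum deterministic impulse game on $\R^n$, $n\ge2$, in infinite horizon. The maximizer has a given positive proportional cost on a convex cone, with a minimal lot size. Can one tell from the minimizer's cost whether the game has a value for all bounded Lipschitz drifts and running gains? We prove that no algorithm can, even for strictly subadditive costs described by finitely many rational numbers. The same is true of uniqueness, among bounded uniformly continuous viscosity solutions, for the classic Hamilton-Jacobi-Bellman-Isaacs (HJBI) quasi-variational inequality (QVI) and for the new HJBI QVI of El Asri, Lalioui and Mazid. In the plane we also construct a cost for which the value exists for all almost periodic data, and whenever the running gain has a limit at infinity, but not for all bounded Lipschitz data.
\end{abstract}

\section{Introduction}

A zero-sum differential game has a value when its lower and upper value functions, defined through the strategies of R.J. Elliott and N.J. Kalton \cite{EK72}, are equal. Since the work of L.C. Evans and P.E. Souganidis \cite{ES84}, this equality is usually obtained from uniqueness of the viscosity solution of an HJBI equation, see M. Bardi and I. Capuzzo-Dolcetta \cite{BC97}.

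When a player can make the state jump, the equation becomes a QVI in the sense of A. Bensoussan and J.L. Lions \cite{BL84}. G. Barles \cite{B85} treated deterministic impulse control in the viscosity framework. Games in which only one player uses impulses were studied by J.M. Yong \cite{Y94} and P. Azimzadeh \cite{A16}, among others.

Here both players use impulses. The state starts from $x\in\R^n$ and follows $\dot y=b(y)$ between jumps. The maximizer adds $\xi_m\in U$ to it at times $\tau_m$, and the minimizer adds $\eta_k\in V$ at times $\rho_k$. An impulse of the maximizer is cancelled if the minimizer acts at the same time. The payoff is
\begin{equation}\label{J}
J(x;\uu,\vv)=\int_0^\infty e^{-\lambda t}f(y(t))\,dt-\sum_{m:\ \tau_m\notin\{\rho_k\}}e^{-\lambda\tau_m}c(\xi_m)+\sum_ke^{-\lambda\rho_k}\chi(\eta_k).
\end{equation}
We call $(c,\chi)$ the \emph{costs} and $(b,f,\lambda)$ the \emph{data}. Put $\Lop w=\lambda w-b\cdot Dw-f$ and
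$$\M w(x)=\sup_{\xi\in U}\bigl[w(x+\xi)-c(\xi)\bigr],\qquad \N w(x)=\inf_{\eta\in V}\bigl[w(x+\eta)+\chi(\eta)\bigr].$$
The equation of the game is the \emph{classic HJBI QVI}
\begin{equation}\label{classic}
\max\bigl\{\min[\Lop w,\ w-\M w],\ w-\N w\bigr\}=0.
\end{equation}

Uniqueness for such equations is known under conditions which link the two costs. For stochastic games in finite horizon, A. Cosso \cite{C13} requires $c(\xi_1+\eta+\xi_2)$ to be less than $c(\xi_1)-\chi(\eta)+c(\xi_2)$ by a positive margin, see also B. El Asri and S. Mazid \cite{EM17}. More recently, M. Perninge \cite{P24} allowed state-dependent costs under a no-free-loop condition: along a nearly closed chain of impulses, the payments of the two players may not nearly cancel. These are sufficient conditions.

B. El Asri, H. Lalioui and S. Mazid \cite{ELM21} proposed to drop every link between the costs when $c$ is proportional and $\chi$ is strictly subadditive. To this end they introduced the \emph{new HJBI QVI}
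\begin{equation}\label{new}
\max\bigl\{\min[\Lop w,\ \mathcal F(Dw)],\ w-\N w\bigr\}=0,\qquad \mathcal F(p)=\inf_{\xi\in U}\bigl[c(\xi)-p\cdot\xi\bigr].
\end{equation}
Some further condition is in fact needed: Remark \ref{rem} below satisfies their assumptions, yet (\ref{new}) has two solutions and the game has no value.

This leads to the question studied here. \emph{Given a proportional cost $c$, can one recognize the costs $\chi$ for which the game has a value for all data?} We fix $n\ge2$ and any positive sublinear cost $c$ on a closed convex cone, with a minimal lot size. The data are bounded and Lipschitz. We let $\chi$ range over strictly subadditive \emph{menu costs}: the minimizer picks one of finitely many standard impulses, and pays a fee for it plus a proportional charge for deviating from it. We prove the following.
\begin{itemize}
\item No algorithm decides from $\chi$ whether the game has a value for all data. Neither can one decide whether (\ref{classic}), or (\ref{new}), has a unique bounded uniformly continuous solution for all data (Theorem \ref{main} and Corollary \ref{cor}).
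\item The costs for which these properties fail are not recursively enumerable. So failure cannot be characterized by the presence of a free loop, or of any other finite configuration that can be checked mechanically.
\item For $n=2$ there is a cost $\chi$ for which the value exists for all periodic or almost periodic data, and whenever $f$ has a limit at infinity, but not for all data (Theorem \ref{aperiodic}).
\end{itemize}
The costs $\chi$ are built for this purpose. The results leave room for exact criteria in narrower classes of costs, and they say nothing about $n=1$.

The proof follows an infinite exchange of impulses through the maximum points of the difference of two solutions. This device comes from switching games, see \cite{Y90} and also \cite{P24}. We observe that one gradient is conserved along the exchange, and we design $\chi$ so that this forces the exchange onto a lattice. Non-uniqueness then becomes equivalent to the existence of an infinite lattice walk with prescribed steps and forbidden differences. Such walks can simulate the plane-filling tiles of J. Kari \cite{K94}. The idea of combining these tiles with the domino problem of R. Berger \cite{B66} is Kari's, and it was applied to snake tilings in \cite{AKKR02}. For combinatorial games with translation-invariant moves, undecidability results about winning positions were obtained by U. Larsson and J. W\"astlund \cite{LW13}.

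Section 2 contains the assumptions and definitions. Section 3 relates the game to the two QVIs. This material is auxiliary, and we prove it in order not to depend on \cite{ELM21}. Section 4 establishes the equivalence between non-uniqueness and lattice walks, and Section 5 deduces the main results.

\section{Assumptions and Setting of the Problem}
\subsection{Assumptions}

We fix $n\ge2$, write $z=(z_1,z')\in\R\times\R^{n-1}$, and identify $\Z^2$ with $\Z e_1+\Z e_2\subset\R^n$. The Euclidean norm is $|\cdot|$, the supremum norm is $\|\cdot\|$, and $BUC$ is the space of bounded uniformly continuous functions on $\R^n$.

Assumption \textbf{H1} is symmetric in the players.
\begin{itemize}
\item The maps $b$ and $f$ are bounded, with Lipschitz constants $C_b$ and $C_f$, and $\lambda>0$. The words ``all data'' refer to all such triples.
\item The sets $U,V\subset\R^n$ are closed and nonempty. On them, $c$ and $\chi$ are continuous and bounded below by $c_0(1+|\cdot|)$ for some $c_0>0$.
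\end{itemize}
Assumption \textbf{H2} is not symmetric.
\begin{itemize}
\item We have $V=\R^n$ and $\chi(\eta+\tilde\eta)<\chi(\eta)+\chi(\tilde\eta)$ for all $\eta,\tilde\eta$.
\item There are a closed convex cone $K\neq\{0\}$, a sublinear function $g:\R^n\to\R$ which is positive on $K\setminus\{0\}$, and a lot size $h>0$ such that
$$U=\{\xi\in K:\ g(\xi)\ge h\},\qquad c=g\ \text{ on }U.$$
\end{itemize}
Examples are $c(\xi)=|\xi|$ on $\{|\xi|\ge h\}$ and $c(\xi)=\xi_1$ on $[h,\infty)e_1$.

Under \textbf{H2} we always use the following coordinates and units. After a rotation and a change of the unit of length,
\begin{equation}\label{norm1}
e_1\in K,\qquad g(e_1)=1,\qquad g\ge|\cdot|\ \text{ on }K.
\end{equation}
Rescaling length and money by a common factor preserves $(K,g)$ and makes $h$ as small as we wish. So we may assume that $h\le1$ and that
\begin{equation}\label{norm2}
\begin{gathered}
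\text{a sum of elements of $U$ either lies in $U$,}\\
\text{or is a sum of elements of $U$ of total cost at most $1$.}
\end{gathered}
\end{equation}
Indeed, let $\xi=\sum\xi_i$ with $\xi_i\in U$ and $g(\xi)<h$. If $K$ contains no line, some linear form lies between $g$ and $Cg$ on $K$, so $\sum g(\xi_i)\le Ch$. If $K$ contains $\pm e$ with $|e|=1$, then $\xi=(\xi+2he)+(-2he)$ is a decomposition in $U$ of cost at most $Ch$. In both cases $C$ depends only on $(K,g)$.

To describe the costs of the minimizer we use the sublinear function
$$q(z)=\frac{z_1}{3}+\frac23\sqrt{z_1^2+\frac{|z'|^2}{25}}.$$
It satisfies
\begin{equation}\label{q}
\frac{|z|}{15}\le q(z)\le\frac{z_1+2|z|}{3}\le|z|,\qquad q(z)\ge z_1,\qquad q(z)=z_1\iff z\in[0,\infty)e_1 .
\end{equation}

\begin{definition}[Menu cost]
A menu cost is a function $\chi(\eta)=\min_{j}\bigl[k_j+\theta_j\,q(\eta^j-\eta)\bigr]$ given by a finite list of rational fees $k_j>0$, rational rates $\theta_j\in(0,1]$ and centers $\eta^j\in\mathbb Q^n$.
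\end{definition}

Every menu cost satisfies \textbf{H1}. An algorithm receives it as the list of its parameters.

\subsection{Impulse Controls Game Problem}

A control $\uu=(\tau_m,\xi_m)_m$ of the maximizer is a finite or infinite sequence, possibly empty, with $0\le\tau_1\le\tau_2\le\cdots$, $\xi_m\in U\setminus\{0\}$ and $\sum e^{-\lambda\tau_m}c(\xi_m)<\infty$. Controls $\vv=(\rho_k,\eta_k)_k$ of the minimizer are defined in the same way. Thus impulse times do not accumulate and (\ref{J}) is finite. We take the state to be right-continuous, with $y(0^-)=x$.

\begin{definition}[Non-anticipative strategy]
A strategy of a player maps the opponent's controls to the player's own controls so that, for every $t$, controls which agree on $[0,t]$ have images which agree on $[0,t]$.
\end{definition}

With $\alpha$ and $\beta$ ranging over the strategies of the maximizer and of the minimizer, we set
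$$V^-(x)=\inf_\beta\sup_\uu J(x;\uu,\beta(\uu)),\qquad V^+(x)=\sup_\alpha\inf_\vv J(x;\alpha(\vv),\vv).$$
The game \emph{has a value} if $V^-=V^+$ on $\R^n$.

\subsection{Classic and New HJBI Quasi-Variational Inequalities}

\begin{definition}[Viscosity solution]
A solution of (\ref{classic}) or (\ref{new}) is a function $w\in BUC$ such that, for each $\phi\in C^1(\R^n)$, the left-hand side with $D\phi$ in place of $Dw$ is $\le0$ at the local maxima of $w-\phi$ and $\ge0$ at its local minima.
\end{definition}

Under \textbf{H2} let
$$P=\{p\in\R^n:\ p\cdot\xi\le g(\xi)\text{ for all }\xi\in K\}.$$
This closed convex set contains the unit ball. Its support function is $g$ on $K$ and $+\infty$ elsewhere. By homogeneity and compactness of $K\cap\{g=h\}$, we have $\mathcal F(p)\ge0$ exactly on $P$ and $\mathcal F(p)>0$ exactly on $\inter P$. In particular the solutions of (\ref{new}) do not depend on $h$. We do not claim that (\ref{classic}) and (\ref{new}) have the same solutions.

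\subsection{Preliminary Results}

Under \textbf{H1}, the extrema in $\M w$ and $\N w$ are attained in a compact set depending only on a bound for $\|w\|$. Hence these operators preserve moduli of continuity and commute with bounded locally uniform limits.

We also use a standard fact \cite[Chapter II, Section 5.5]{BC97}, valid for $\lambda\ge0$. If $w$ is continuous and $\Lop w\ge0$ in the viscosity sense in an open set, then along any arc of $\dot y=b(y)$ in that set,
\begin{equation}\label{mono}
t\mapsto\int_0^te^{-\lambda s}f(y(s))\,ds+e^{-\lambda t}w(y(t))\quad\text{is non-increasing.}
\end{equation}

\begin{lemma}\label{form}
Assume \textbf{H1} and \textbf{H2}. A function $w\in BUC$ solves (\ref{classic}) if and only if
\begin{itemize}
\item[(S1)] $\M w\le w\le\N w$ on $\R^n$;
\item[(S2)] $\Lop w\ge0$ in $\{w<\N w\}$, in the viscosity sense;
\item[(S3)] $\Lop w\le0$ in $\{w>\M w\}$, in the viscosity sense.
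\end{itemize}
It solves (\ref{new}) if and only if it satisfies (S2) and
\begin{itemize}
\item[(S1$'$)] $w\le\N w$, and $w(x+\xi)\le w(x)+g(\xi)$ for all $x\in\R^n$ and $\xi\in K$;
\item[(S3$'$)] $\lambda w-b\cdot D\phi-f\le0$ at each local maximum of $w-\phi$ where $D\phi\in\inter P$.
\end{itemize}
\end{lemma}

\begin{proof}
By (S1$'$), the gradient of a test function touching $w$ from below lies in $P$. With this remark, both sets of conditions are clearly sufficient.

For necessity only (S1) and (S1$'$) need proof. The points where $w$ can be touched from above are dense, and so are those where it can be touched from below. Hence $w\le\N w$, and in the classic case $w\ge\M w$ on the open set $O=\{w<\N w\}$. If $x\notin O$, choose $\eta$ with $w(x)=w(x+\eta)+\chi(\eta)$. Strict subadditivity and $w\le\N w$ give $x+\eta\in O$. Moreover
$$w(x+z)-w(x)\le w(x+\eta+z)-w(x+\eta)\quad\text{for all }z.$$
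In the classic case we take $z\in U$ and obtain (S1). In the new case the inequality shows that a test function touching $w$ from below at $x$ has a translate touching $w$ from below at $x+\eta$. So all gradients of lower test functions lie in $P$. Then (\ref{mono}), with $b=\xi$, $f=-g(\xi)$ and $\lambda=0$, gives (S1$'$).
\end{proof}

By the usual stability of viscosity inequalities, these conditions pass to bounded locally uniform limits of $(w,b,f)$.

\section{Viscosity Characterization}

Let $\mathcal K$ be the set of functions $w$ with $\|w\|\le\|f\|/\lambda$ which admit the modulus of continuity
$$r\mapsto\int_0^\infty e^{-\lambda t}\min\bigl(C_fe^{C_bt}r,\,2\|f\|\bigr)\,dt.$$
It is compact for locally uniform convergence.

\subsection{The Value Functions and the Classic HJBI Quasi-Variational Inequality}

\begin{theorem}\label{game}
Assume \textbf{H1} and let $u,v\in BUC$.
\begin{itemize}
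\item[(i)] If $v\ge\M v$, and $\Lop v\ge0$ in $\{v<\N v\}$, then $V^-\le v$. If $u\le\N u$, and $\Lop u\le0$ in $\{u>\M u\}$, then $V^+\ge u$.
\item[(ii)] The functions $V^\pm$ belong to $\mathcal K$ and satisfy (S1)--(S3). In particular $V^-\le V^+$.
\end{itemize}
\end{theorem}

\begin{proof}
Replacing $(f,c,\chi)$ by $(-f,\chi,c)$ and reversing the priority between simultaneous impulses turns $V^\pm$ into $-V^\mp$. The arguments below hold for either priority, so each also gives its mirror image.

\textbf{Step 1.} \emph{Some $w\in\mathcal K$ satisfies (S1)--(S3).} Let $\Pi_tw(x)$ be the expression in (\ref{mono}) for the arc starting at $x$. Put $\widehat\M w=\sup_{j\ge0}\M^jw$ and $\widehat\N w=\inf_{j\ge0}\N^jw$. These three operators preserve $\mathcal K$, the first by Gronwall's lemma. For $\Delta>0$ the map $\widehat\N\widehat\M\Pi_\Delta$ is a contraction in the supremum norm. Let $w_\Delta\in\mathcal K$ be its fixed point.

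The inequality $w\ge\M w$ holds on the range of $\widehat\M$, and it is preserved by translations, addition of constants and infima. So $w_\Delta$ satisfies (S1) and is fixed by $\widehat\M$ and $\widehat\N$. Put $\varepsilon_\Delta=\|\Pi_\Delta w_\Delta-w_\Delta\|$, which tends to $0$ with $\Delta$. The identities $\widehat\M=\max(\mathrm{id},\M\widehat\M)$ and $\widehat\N=\min(\mathrm{id},\N\widehat\N)$ give
$$\min(\Pi_\Delta w_\Delta,\ \N w_\Delta-\varepsilon_\Delta)\le w_\Delta\le\max(\Pi_\Delta w_\Delta,\ \M w_\Delta+\varepsilon_\Delta).$$
Let $w$ be a limit point of $w_\Delta$ as $\Delta\to0$. It satisfies (S1). If $w(x)>\M w(x)$, then $w_\Delta\le\Pi_\Delta w_\Delta$ in a fixed neighborhood of $x$ along the subsequence. Iterating and passing to the limit gives $w(x)\le\Pi_tw(x)$ for small $t$, hence (S3). The proof of (S2) is the same.

\textbf{Step 2.} \emph{Proof of (i).} Fix $x$ and $\varepsilon>0$. Let $E=\{v\ge\N v\}$, a closed set, and let $\varpi$ be a modulus of continuity of $v$. Choose $\delta_j>0$ with
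$$(\|f\|+\lambda\|v\|)\delta_j+3\varpi(\|b\|\delta_j)\le2^{-j}\varepsilon .$$
The minimizer answers a control $\uu$ by the following rule $\beta$. Put $t_0=0$. Let $s_j$ be the first time $t\ge t_{j-1}$ with $y(t)\in E$; if there is none, the minimizer never acts again. Let $\eta_j$ attain $\N v(y(s_j))$, by a fixed selection. Then $\eta_j\ne0$ and $\chi(\eta_j)\le2\|v\|$. If $\uu$ has an impulse in $(s_j,s_j+\delta_j)$, let $t_j$ be the time of the first one, and do nothing. Otherwise play $\eta_j$ at $t_j=s_j+\delta_j$. The impulses of $\beta(\uu)$ on $[0,t]$ depend only on those of $\uu$ on $[0,t)$.

Let $J_t$ be the payoff accumulated on $[0,t]$, and consider $J_t+e^{-\lambda t}v(y(t))$. It does not increase at executed impulses of the maximizer, since $v\ge\M v$. By (\ref{mono}) it does not increase along arcs outside $E$. On $(s_j,t_j]$ it increases by at most $2^{-j}\varepsilon$, because $v(y(s_j)+\eta_j)+\chi(\eta_j)\le v(y(s_j))$ and $|y(t_j^-)-y(s_j)|\le\|b\|\delta_j$. Therefore
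\begin{equation}\label{ver}
J_t+e^{-\lambda t}v(y(t))\le v(x)+\varepsilon
\end{equation}
as long as the construction runs. This bounds the discounted cost of the minimizer's executed impulses. The times $t_j$ are distinct, and at each of them one of the players executes an impulse. So $\sum_je^{-\lambda t_j}<\infty$. Hence $\beta(\uu)$ is a control, (\ref{ver}) holds for all $t$, and $J(x;\uu,\beta(\uu))\le v(x)+\varepsilon$. With the mirror image, this proves (i).

\textbf{Step 3.} \emph{Proof of (ii).} For $0<\kappa<c_0$ let $w_\kappa$ be given by Step 1 for the costs $(c-\kappa,\chi+\kappa)$. These costs define the same controls as $(c,\chi)$. Let $\beta$ be the rule of Step 2 for $w_\kappa$ and these costs. For a play which follows $\beta$ up to time $t$, the payoff with the original costs satisfies
\begin{equation}\label{bonus}
J_t+e^{-\lambda t}w_\kappa(y(t))\le w_\kappa(x)+\varepsilon-\kappa\sum_{\rho_k\le t}e^{-\lambda\rho_k},
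\end{equation}
since an impulse of one of the players is executed at each $\rho_k$.

Fix a strategy $\alpha$. Let $\vv^0$ be empty, and let $\vv^{k+1}$ consist of the first $k+1$ impulses of $\beta(\alpha(\vv^k))$. The impulses of $\beta(\alpha(\vv))$ on $[0,t]$ depend only on those of $\vv$ on $[0,t)$. By induction, $\vv^{k+1}$ extends $\vv^k$, and the play $(\alpha(\vv^k),\vv^k)$ follows $\beta$ up to time $\rho_k$.

Suppose that the sequence becomes constant, or that $\sum e^{-\lambda\rho_k}<\infty$. Then its union $\vv$ is a control with $\vv=\beta(\alpha(\vv))$, and $J(x;\alpha(\vv),\vv)\le w_\kappa(x)+\varepsilon$. Otherwise (\ref{bonus}) at $t=\rho_k$ shows that $J(x;\alpha(\vv^k),\vv^k)\to-\infty$, because the payoff after $\rho_k$ is at most $\|f\|/\lambda$. Thus $V^+\le w_\kappa$.

A limit point $w\in\mathcal K$ of $w_\kappa$ as $\kappa\to0$ satisfies (S1)--(S3) and $V^+\le w$. By (i), $V^+=w$. The mirror image treats $V^-$.
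\end{proof}

\subsection{The Value Functions and the New HJBI Quasi-Variational Inequality}

\begin{theorem}\label{limit}
Assume \textbf{H1} and \textbf{H2}, and let $V_{h'}^\pm$ be the value functions for the lot size $h'$. Along a sequence $h'\to0$ they converge locally uniformly to solutions $W^\pm$ of (\ref{new}).
\end{theorem}

\begin{proof}
By compactness of $\mathcal K$ we may assume that $w_{h'}=V_{h'}^\pm$ converges to some $w\in\mathcal K$. Conditions (S1$'$) and (S2) follow in the limit from (S1) and (S2).

For (S3$'$), let $w-\phi$ have a strict maximum at $x$ over a closed ball centered at $x$ on which $D\phi\in\inter P$. The maximum points $x_{h'}$ of $w_{h'}-\phi$ over this ball tend to $x$. Suppose that $w_{h'}(x_{h'}+\xi)-w_{h'}(x_{h'})\ge g(\xi)$ for some $\xi\in K$ with $g(\xi)\ge h'$. If $g(\xi)\ge2h'$, then by (S1) the same inequality holds for $h'\xi/g(\xi)$. So we may assume $|\xi|\le2h'$. For small $h'$ we get $\phi(x_{h'}+\xi)-\phi(x_{h'})\ge g(\xi)$, which contradicts $D\phi\in\inter P$. Hence (S3) applies at $x_{h'}$, and we let $h'\to0$.
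\end{proof}

\section{Uniqueness of the Viscosity Solution and Lattice Walks}

We first show that two different solutions produce an infinite exchange of impulses along which one gradient is conserved.

\begin{lemma}\label{chain}
Assume \textbf{H1} and \textbf{H2}. Let $u,v$ both solve (\ref{classic}), or both solve (\ref{new}), with $\sup(u-v)>0$. Then there are a locally uniform limit $w$ of translates of $v$, a vector $p$, a constant $C$ and points $x_i,y_i$ $(i\ge0)$ such that $w\le\N w$ and, for all $i$:
\begin{itemize}
\item[(a)] $w(y_i+z)\ge w(y_i)+p\cdot z-C|z|^2$ for all $z$;
\item[(b)] $w(y_i)-w(x_{i+1})=\chi(x_{i+1}-y_i)$;
\item[(c)] $G_i:=w(y_i)-w(x_i)\ge|y_i-x_i|$, and $G_i=p\cdot(y_i-x_i)$ if $G_i>1$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1.} \emph{Doubling of variables.} Let $\gamma=\sup(u-v)$ and let $\varpi$ be a bounded modulus of continuity of $u$. Fix $\varepsilon>0$ so small that
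\begin{equation}\label{eps}
\frac{|z|^2}{2\varepsilon}\le\varpi(|z|)\quad\Longrightarrow\quad C_b\frac{|z|^2}{\varepsilon}+C_f|z|<\lambda\gamma .
\end{equation}
Take a maximizing sequence $(x^j,y^j)$ for $u(x)-v(y)-|x-y|^2/(2\varepsilon)$. The differences $x^j-y^j$ are bounded. Translate $u,v,b,f$ by $y^j$ and extract locally uniform limits. We call the limit of $v$ by the name $w$ and keep the other names. Then $u$ and $w$ are solutions for the limit data, and
$$\Phi(x,y)=u(x)-w(y)-\frac{|x-y|^2}{2\varepsilon}$$
attains its supremum, which is at least $\gamma$, at a point $(\bar z,0)$. Put
$$p=\bar z/\varepsilon,\qquad Z=\{y:\ \Phi(y+\bar z,y)=\max\Phi\}.$$
The set $Z$ is closed and contains $0$. For $y\in Z$, paraboloids with gradient $p$ touch $u$ from above at $y+\bar z$ and $w$ from below at $y$. In particular (a) holds at every point of $Z$, with $C=1/(2\varepsilon)$.

Since $\Phi(\bar z,0)\ge\Phi(0,0)$, implication (\ref{eps}) applies to $\bar z$. By subtraction, no $y\in Z$ can satisfy both
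\begin{equation}\label{both}
\lambda u(y+\bar z)-p\cdot b(y+\bar z)-f(y+\bar z)\le0\quad\text{and}\quad\lambda w(y)-p\cdot b(y)-f(y)\ge0 .
\end{equation}

Let $Z_0=Z\cap\{w=\N w\}$. If $y\in Z_0$ and $\eta$ attains $\N w(y)$, then $y+\eta\in Z$, because $u\le\N u$. Starting from $x_0=0$, we shall find for each $x_i\in Z$ a point $y_i\in Z_0$ satisfying (c). We then put $x_{i+1}=y_i+\eta$, which gives (b).

\textbf{Step 2.} \emph{The classic QVI.} Let $y\in Z\setminus Z_0$. As (\ref{both}) is impossible, $u=\M u$ at $y+\bar z$. Let $\xi\in U$ attain this supremum. Since $w(y+\xi)\le w(y)+g(\xi)$, maximality forces equality and $y+\xi\in Z$. Each such step raises $w$ by at least $h$. So finitely many steps lead from $x_i$ to a point $y_i\in Z_0$.

The displacement $\xi=y_i-x_i$ is a possibly empty sum of elements of $U$ of total cost $G_i$. Hence $|\xi|\le g(\xi)\le G_i$. Suppose $G_i>1$. Then (\ref{norm2}) and (S1) give $\xi\in U$ and $g(\xi)=G_i>h$. For $t$ near $0$ we have $(1+t)\xi\in U$, so
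\begin{equation}\label{stretch}
w(y_i+t\xi)\le w(x_i)+(1+t)g(\xi)=w(y_i)+tG_i .
\end{equation}
Comparison with (a), for both signs of $t$, gives $p\cdot\xi=G_i$.

\textbf{Step 3.} \emph{The new QVI.} We use a variant of the convex perturbation in \cite[Lemma 4]{ELM21}. For $j\ge2$ let $g_j$ be the support function of the compact convex set
$$P_j=(1-1/j)\bigl(P\cap\{|\cdot|\le j\}\bigr)\subset\inter P .$$
Then $g_j\ge|\cdot|/2$, and $g_j$ increases to the support function of $P$. Let $\psi$ be a mollification of $g_j(\cdot-x_i)$ with error at most $1/j$. Its gradient lies in $P_j$. For $0<t<1$ let $(x^t,y^t)$ maximize
$$\Phi(x,y)-|x-y-\bar z|^2+t\bigl(w(y)-\psi(y)\bigr).$$
Comparison with $(x_i+\bar z,x_i)$ shows that $(w-\psi)(y^t)\ge(w-\psi)(x_i)$, so these points stay bounded. It also shows that, along a sequence $t\to0$, they converge to $(y+\bar z,y)$ with $y\in Z$.

We claim that $y\in Z_0$. The function $u$ is touched from above at $x^t$ with a gradient $p_t$, and $w$ is touched from below at $y^t$ with a gradient $\tilde p_t$, where
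$$p_t=\frac{x^t-y^t}{\varepsilon}+2(x^t-y^t-\bar z)=(1-t)\tilde p_t+tD\psi(y^t).$$
Both gradients tend to $p$. By (S1$'$) we have $\tilde p_t\in P$. So $p_t\in\inter P$ and (S3$'$) applies to $u$. If $y\notin Z_0$, then (S2) applies to $w$ at $y^t$ for small $t$, and the limit gives (\ref{both}). This proves the claim.

For each $j$ we have thus found $y\in Z_0$ with $g_j(y-x_i)\le w(y)-w(x_i)+2/j$. These points are bounded. Let $y_i\in Z_0$ be a limit point. By monotonicity, $g_j(y_i-x_i)\le G_i$ for all $j$. So $\xi=y_i-x_i$ lies in $K$ and $|\xi|\le g(\xi)\le G_i$. By (S1$'$), $g(\xi)=G_i$ and (\ref{stretch}) holds. This gives (c) as before.
\end{proof}

\begin{definition}[Walk]
Let $S,D\subset\Z^2$ be finite. An $(S,D)$-walk is an infinite sequence $(z^i)_{i\ge1}$ in $\Z^2$ such that $z^{i+1}-z^i\in S$ and $z^j-z^i\notin D$ for all $i,j$.
\end{definition}

Given $S$ and $D$, put $L=10^4$ and $R=L\bigl(1+\max\{|z_1|+|z_2|:z\in S\cup D\cup\{0\}\}\bigr)$. Define the menu cost
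\begin{equation}\label{chi}
\chi_{S,D}(\eta)=\min\Bigl\{34+\frac{q(-\eta)}{10R},\ \min_{\sigma\in S}\bigl[30+q(L\sigma-30e_1-\eta)\bigr],\ \min_{a\in D}\Bigl[20+\frac{q(La-\eta)}{10}\Bigr]\Bigr\}.
\end{equation}
The second group of terms will carry the steps of a walk. The third group gives the minimizer a cheaper move whenever a forbidden difference occurs.

All centers have norm at most $R$ and all rates are at least $1/(10R)$. Hence
$$19+\frac{q(-\eta)}{10R}\le\chi_{S,D}(\eta)\le34+\frac{q(-\eta)}{10R}.$$
Since $2\cdot19>34$, the cost $\chi_{S,D}$ is strictly subadditive. In the rest of this section $\chi=\chi_{S,D}$ and $c$ is as in \textbf{H2}.

\begin{proposition}\label{extract}
Suppose that, for some data, (\ref{classic}) or (\ref{new}) has solutions $u,v$ with $\sup(u-v)>0$. Then there is an $(S,D)$-walk $(z^i)$ with the following further properties.
\begin{itemize}
\item[(i)] If $\ell\in\Z^2$, $|\omega-L\ell|\le1$ and $\|v(\cdot+\omega)-v\|\le1$, then $z^j-z^i+\ell\notin D$ for all $i,j$.
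\item[(ii)] If $v$ has a limit at infinity, the walk is bounded.
\end{itemize}
\end{proposition}

\begin{proof}
Apply Lemma \ref{chain}. From $w\le\N w$ we have $|w(y)-w(x)|\le34+|y-x|/(10R)$. Consequently
\begin{equation}\label{osc}
|y-x|\le8R+|w(y)-w(x)|\quad\Longrightarrow\quad|w(y)-w(x)|\le35 .
\end{equation}

\textbf{Step 1.} \emph{The moves of the minimizer.} Each drop $d_i=w(y_i)-w(x_{i+1})$ is at least $20$, and $w$ is bounded. So some $G_i$ exceeds $1$, and (c) gives $|p|\ge1$.

Fix any $i$. Let $k+\theta q(\eta^0-\cdot)$ be a term of (\ref{chi}) which attains $\chi(x_{i+1}-y_i)$, and put $\zeta=\eta^0-(x_{i+1}-y_i)$. By $w\le\N w$ and (b),
$$w(y_i+z)\le w(x_{i+1})+k+\theta q(\zeta+z)=w(y_i)+\theta\bigl(q(\zeta+z)-q(\zeta)\bigr).$$
With (a), this shows that $p$ is a subgradient of the convex function $\theta q$ at $\zeta$. Thus $p\cdot z\le\theta q(z)$ for all $z$, with equality at $\zeta$. Taking $z=p$ and using (\ref{q}), we find
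$$|p|\le|p|^2\le\theta\,\frac{p_1+2|p|}{3}.$$
This forces $\theta=1$ and $p=e_1$. Then $q(\zeta)=\zeta_1$, so $\zeta\in[0,\infty)e_1$. Only the second group in (\ref{chi}) has rate $1$. Hence, for some $\sigma_i\in S$,
\begin{equation}\label{drop}
x_{i+1}-y_i=L\sigma_i-d_ie_1,\qquad d_i=30+\zeta_1\ge30 .
\end{equation}
By (\ref{osc}), $d_i\le35$ and $|x_{i+1}-y_i|\le R$.

\textbf{Step 2.} \emph{The moves of the maximizer.} Let $\|w(\cdot+\omega)-w\|\le1$ and $i,j\ge1$. Then
\begin{equation}\label{height}
|x_j+\omega-y_i|\le2R\quad\Longrightarrow\quad w(y_i)-w(x_j)\ge24 .
\end{equation}
Indeed, in this case $|y_{j-1}+\omega-x_{i+1}|\le4R$, so (\ref{osc}) gives $w(y_{j-1})-w(x_{i+1})\le36$. Therefore
$$w(y_i)-w(x_j)=d_i+d_{j-1}-\bigl(w(y_{j-1})-w(x_{i+1})\bigr)\ge60-36 .$$
By (c) and (\ref{osc}), $|y_i-x_i|\le G_i\le35$. So (\ref{height}) with $\omega=0$ and $j=i$ gives $G_i\ge24$ for $i\ge1$. Now (c) reads $G_i=e_1\cdot(y_i-x_i)\ge|y_i-x_i|$, whence $y_i-x_i=G_ie_1$. We may therefore define
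$$s_i=x_i-w(x_i)e_1=y_i-w(y_i)e_1\qquad(i\ge1).$$
By (\ref{drop}), $s_{i+1}-s_i=L\sigma_i$. So $z^i=(s_i-s_1)/L$ lies in $\Z^2$ and has its steps in $S$.

\textbf{Step 3.} \emph{The forbidden differences.} Let $\ell$ and $\omega$ be as in (i). The bound $\|w(\cdot+\omega)-w\|\le1$ is inherited from $v$. Suppose that $z^j-z^i+\ell=a\in D$. Put $d=w(y_i)-w(x_j)$ and
$$\eta=x_j+\omega-y_i=La-de_1+(\omega-L\ell).$$
Applying (\ref{osc}) to $y_i$ and $x_j+\omega$ gives $|d|\le36$. Hence $|\eta|\le2R$, and $d\ge24$ by (\ref{height}). On the other hand,
$$d-1\le w(y_i)-w(y_i+\eta)\le\chi(\eta)\le20+\frac{d+1}{10},$$
so $d\le211/9<24$. This contradiction proves (i). The case $\ell=0$, $\omega=0$ shows that $(z^i)$ is an $(S,D)$-walk.

Finally, if $v$ has a limit at infinity, then $w$ is a translate of $v$ or a constant, so it has one too. As $w$ drops by at least $30$ within distance $R$ of each $y_i$, these points are bounded. This proves (ii).
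\end{proof}

\begin{proposition}\label{build}
If an $(S,D)$-walk exists, there is a bounded Lipschitz $f$ such that, for $b=0$ and $\lambda=1$, both $V^+-V^-$ and $W^+-W^-$ are at least $1/2$ at some point.
\end{proposition}

\begin{proof}
Let $X=\{Lz^i:i\ge1\}$. We place a ramp of slope $e_1$ at each point of $X$. With $\Omega=\{|x_1|\le17,\ |x'|\le11\}$, put
$$u_-(x)=\max_{y\in\Omega}\bigl[y_1-q(y-x)\bigr],\quad u_+(x)=\min_{y\in\Omega}\bigl[y_1+q(x-y)\bigr],\quad u_0=\max\{u_-,\min(u_+,0)\}.$$
By sublinearity, $u_0(x)-u_0(y)\le q(x-y)$. By (\ref{q}), $u_0(x)=x_1$ on $\Omega$, $|u_0|\le17$, and $u_0(x)=0$ for $|x|\ge300$. Define the bounded Lipschitz functions
$$u(x)=\sum_{s\in X}u_0(x-s),\qquad v(x)=\min\Bigl\{17,\ \operatorname{dist}(x+16e_1,X)-\frac{33}2\Bigr\}.$$
Then $u-v=1/2$ on $X-16e_1$. In what follows the lot size may be any number in $(0,1]$.

\textbf{Step 1.} \emph{We have $v\ge\M v$ and $u\le\N u$.} The first inequality follows from (\ref{norm1}), since $v$ is $1$-Lipschitz.

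Suppose that $u(x)-u(x+\eta)>\chi(\eta)$. Since $\chi\ge20$ and $|u|\le17$, we have $u(x)>0>u(x+\eta)$ and $\chi(\eta)<34$. So $x$ and $x+\eta$ are within $300$ of points $s,\tilde s\in X$, and $\chi(\eta)$ is attained in the second or third group of (\ref{chi}). In the third group, (\ref{q}) gives $|La-\eta|<2100$. As $L=10^4$, this forces $\tilde s-s=La$, which the walk excludes. In the second group we find in the same way that $\tilde s-s=L\sigma$. But then
$$u(x)-u(x+\eta)=u_0(x-s)-u_0(x+\eta-\tilde s)\le q(L\sigma-\eta)\le30+q(L\sigma-30e_1-\eta)=\chi(\eta),$$
again a contradiction.

\textbf{Step 2.} \emph{The set $\{u>v\}$.} Let $u(x)>v(x)$. Then $v(x)<17$, so $x=s-16e_1+z$ with $s\in X$, $v(x)=|z|-33/2$ and $|z|<67/2$. Since $u(x)\le-16+q(z)$, (\ref{q}) gives $|z|-z_1<3/2$. Hence
$$z_1>-\tfrac34,\qquad|z'|^2=(|z|-z_1)(|z|+z_1)<\tfrac32\cdot67<11^2 .$$
If $z_1<32$, both $x-s$ and $x-s+e_1$ lie in $\Omega$. So $u(x)=u(x+e_1)-1\le\M u(x)$.

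If $z_1>31$, choose $\sigma\in S$ with $s+L\sigma\in X$, which is possible because the walk is infinite. For $\eta=L\sigma-z$ we have $v(x+\eta)=-33/2$. Using $z_1-30>1$,
$$\chi(\eta)\le30+q(z-30e_1)\le z_1+\frac{|z'|^2}{75}\le z_1+\frac{|z'|^2}{|z|+z_1}=|z| .$$
So $v(x)\ge\N v(x)$.

\textbf{Step 3.} \emph{The running gain.} Let $\vartheta:\R\to[0,1]$ be Lipschitz and $L$-periodic, equal to $0$ on $[-17,15]$ and to $1$ on $[16,18]$. Put
$$f(x)=\vartheta(x_1)u(x)+(1-\vartheta(x_1))v(x).$$
If $u(x)>f(x)$, then $u(x)>v(x)$ and $\vartheta(x_1)<1$. So $z_1<32$ and $u(x)\le\M u(x)$. If $v(x)<f(x)$, then $u(x)>v(x)$ and $\vartheta(x_1)>0$. So $z_1>31$ and $v(x)\ge\N v(x)$.

For $b=0$ and $\lambda=1$ we have $\Lop w=w-f$. Theorem \ref{game}(i) now gives $V^-_{h'}\le v$ and $V^+_{h'}\ge u$ for every $h'\le1$. The same inequalities hold for the limits $W^\pm$.
\end{proof}

Theorems \ref{game} and \ref{limit} provide solutions of both QVIs. Together with the two propositions, they give the following criterion.

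\begin{theorem}[Uniqueness Criterion]\label{crit}
Let $c$ be as in \textbf{H2} and $\chi=\chi_{S,D}$. The following are equivalent:
\begin{itemize}
\item[(P1)] the game has a value for all data;
\item[(P2)] the classic HJBI QVI has exactly one solution in $BUC$ for all data;
\item[(P3)] the new HJBI QVI has exactly one solution in $BUC$ for all data;
\item[(P4)] there is no $(S,D)$-walk.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem}
Take $S=\{0\}$ and $D=\emptyset$, so that the constant sequence is a walk. Take $U=[1,\infty)e_1$ and $c(\xi)=\xi_1$. Both costs have positive infimum, $U$ is closed under addition, $c$ is additive and homogeneous, and $\chi$ is strictly subadditive. These are the assumptions on the costs in \cite{ELM21}, but (P1)--(P3) fail. So the comparison and uniqueness theorems in the January 2021 version of that paper do not hold as stated. Neither does its final corollary, with controls and strategies understood as in Section 2.2.
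\end{remark}

\section{Undecidability of the Existence of the Value}

A Wang tile set $\T$ is a finite set of unit squares with colored edges. It \emph{tiles the plane} if translates of its tiles can be placed on all cells of $\Z^2$ so that adjacent edges match. By compactness, this holds as soon as $\T$ tiles arbitrarily large squares. We use two known results.

\begin{itemize}
\item[\textbf{(B)}] (Berger \cite{B66}, see also Robinson \cite{R71}.) No algorithm decides whether a Wang tile set tiles the plane. There is a set which tiles the plane but has no tiling invariant under a nonzero translation. Such a set is called \emph{aperiodic}.
\item[\textbf{(K)}] (Kari \cite{K94}, see also \cite[Section 4.3]{M08}.) There are a finite set $\Gamma$, a map $\dir:\Gamma\to\{\pm e_1,\pm e_2\}$ and a set of allowed $3\times3$ patterns over $\Gamma$ with the following property. Given a configuration $t:\Z^2\to\Gamma$, call an infinite sequence $m_{i+1}=m_i+\dir(t(m_i))$ a \emph{valid path} if the pattern of $t$ centered at each $m_i$ is allowed. Then some configuration has a valid path, and every valid path visits all cells of arbitrarily large squares.
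\end{itemize}

\begin{lemma}\label{code}
From a Wang tile set $\T$ one can compute finite sets $S,D\subset\Z^2$ and an integer $Q\ge1$ such that:
\begin{itemize}
\item[(i)] an $(S,D)$-walk exists if and only if $\T$ tiles the plane;
\item[(ii)] every $(S,D)$-walk is unbounded;
\item[(iii)] if $m\in\Z^2$ and an $(S,D)$-walk satisfies $z^j-z^i+Qm\notin D$ for all $i,j$, then $\T$ has a tiling invariant under translation by $m$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1.} \emph{The coding.} As in \cite{K94}, work over $\Gamma\times\T$, with directions read from $\Gamma$. Allow a $3\times3$ pattern if its first component is allowed and its Wang tiles match. By (K), a valid path exists if and only if $\T$ tiles the plane.

A \emph{label} $k$ is an allowed pattern together with a residue $\pi(k)\in(\Z/4\Z)^2$. Number the labels $1,\dots,r$, and let $\dir(k)$ be the direction of the central cell of $k$. Say that $l$ \emph{fits} $k$ \emph{at} $m\in\Z^2$ if $\pi(l)\equiv\pi(k)+m$ and the patterns $k$, centered at $0$, and $l$, centered at $m$, agree on their overlap.

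Draw an arc $k\to l$ if $l$ fits $k$ at $\dir(k)$ and $\dir(l)\ne-\dir(k)$. Because of the residues, this graph has no loop and no cycle of length two.

Put $Q=10^{r+2}$ and
$$\langle m,\nu\rangle=Qm+\Bigl(\sum_{k=1}^r\nu_k10^k\Bigr)e_2\qquad(m\in\Z^2,\ \nu\in\Z^r).$$
This map is additive, and it is injective on $\{|\nu|_\infty\le3\}$. With $\one_k$ the basis vectors of $\Z^r$, define
\begin{align*}
S&=\{\langle\dir(k),\one_l-\one_k\rangle:\ k\to l\},\\
D&=\{\langle m,\nu\rangle:\ |m|_\infty\le3,\ |\nu|_\infty\le3\}\setminus\{\langle m,\one_l-\one_k\rangle:\ l\text{ fits }k\text{ at }m\}.
\end{align*}

A valid path $(m_i)$ never reverses a step, since it would then be periodic. Let $k_i$ consist of the pattern at $m_i$ and the residue of $m_i$. Then $z^i=\langle m_i,\one_{k_i}\rangle$ is an $(S,D)$-walk.

\textbf{Step 2.} \emph{Orienting a walk.} Conversely, let $(z^i)$ be an $(S,D)$-walk. Each step determines an arc. A sum of two or three consecutive steps is not in $D$, so its component $\nu$ has $\ell^1$ norm at most $2$. For consecutive arcs $k\to l$ and $k'\to l'$, this forces either $l=k'$, a \emph{forward} junction, or $l'=k$, a \emph{backward} junction. The two cannot hold together.

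Consider three consecutive arcs, the middle one being $k\to l$. If the junctions are forward and then backward, the outer arcs are $k'\to k$ and $k''\to k$. Then $\nu=\one_k+\one_l-\one_{k'}-\one_{k''}$. If they are backward and then forward, the outer arcs are $l\to l'$ and $l\to l''$. Then $\nu=\one_{l'}+\one_{l''}-\one_k-\one_l$. As there are no loops or cycles of length two, none of $k',k'',l',l''$ lies in $\{k,l\}$. So $\nu$ has norm $4$ in both cases, which is impossible.

Hence all junctions are of one kind. If they are backward, the finite sequences $-z^j,\dots,-z^1$ use the same steps in reverse order and have forward junctions. By K\"onig's lemma there is an infinite walk with forward junctions, all of whose differences are differences of $(z^i)$. It therefore suffices to prove (i)--(iii) for walks with forward junctions.

\textbf{Step 3.} \emph{Decoding.} The arcs are now $k_1\to k_2\to\cdots$. Choose $m_1\equiv\pi(k_1)$ and put $m_{i+1}=m_i+\dir(k_i)$. Then $m_i\equiv\pi(k_i)$ and
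$$z^j-z^i=\langle m_j-m_i,\one_{k_j}-\one_{k_i}\rangle .$$
Let $|m_j-m_i|_\infty\le2$. If $k_i=k_j$, the residues give $m_i=m_j$. If $k_i\ne k_j$, then $z^j-z^i\notin D$ means that $k_j$ fits $k_i$ at $m_j-m_i$. So the patterns $k_i$, centered at the points $m_i$, are parts of one configuration, in which $(m_i)$ is a valid path. By (K) this proves (i) and (ii).

Under the hypothesis of (iii), $m_i=m_j+m$ implies $\langle0,\one_{k_j}-\one_{k_i}\rangle\notin D$, so $k_i=k_j$. Thus $\T$ tiles arbitrarily large squares in such a way that cells differing by $m$ carry the same tile. Compactness gives (iii).
\end{proof}

Write $\chi_\T$ for the cost (\ref{chi}) built from these sets $S$ and $D$. It does not depend on $c$. Lemma \ref{code}(i), Theorem \ref{crit} and Proposition \ref{build} give the main result.

\begin{theorem}\label{main}
Let $n\ge2$ and let $c$ be as in \textbf{H2}, in the coordinates of Section 2.1. The strictly subadditive menu cost $\chi_\T$ is computable from $\T$.
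\begin{itemize}
\item[(i)] If $\T$ does not tile the plane, then for all data the game has a value and each of the two HJBI QVIs has exactly one solution in $BUC$.
\item[(ii)] If $\T$ tiles the plane, then for $b=0$, $\lambda=1$ and some bounded Lipschitz $f$, the game has no value and each of the two HJBI QVIs has at least two solutions in $BUC$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{aperiodic}
Let $n=2$, let $c$ be as in Theorem \ref{main}, and let $\chi=\chi_\T$ with $\T$ aperiodic. For some data the game has no value. It has a value for all data which satisfy one of the following conditions:
\begin{itemize}
\item[(i)] $\|b(\cdot+\omega_j)-b\|+\|f(\cdot+\omega_j)-f\|\to0$ for some sequence with $|\omega_j|\to\infty$, as happens when $b$ and $f$ share a nonzero period or are almost periodic in the sense of Bohr;
\item[(ii)] $f$ has a limit at infinity.
\end{itemize}
\end{theorem}

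\begin{proof}
The first assertion is Theorem \ref{main}(ii). Suppose that $V^-\ne V^+$ for some data, and apply Proposition \ref{extract} with $u=V^+$ and $v=V^-$.

Assume (i), and let $\varepsilon_j$ be the sum of the two norms. The function $v(\cdot+\omega_j)$ is the lower value for the data translated by $\omega_j$. For fixed controls, Gronwall's lemma shows that this translation of the data changes the state at time $t$ by at most $\varepsilon_jte^{C_bt}$. Hence
$$\|v(\cdot+\omega_j)-v\|\le\int_0^\infty e^{-\lambda t}\min\bigl(\varepsilon_j(1+C_fte^{C_bt}),\,2\|f\|\bigr)\,dt\longrightarrow0 .$$
Pass to a subsequence which converges modulo $LQ\Z^2$. For large $i$ and much larger $j$, the vector $\omega=\omega_j-\omega_i$ satisfies $\|v(\cdot+\omega)-v\|\le1$ and $|\omega-LQm|\le1$ for some $m\in\Z^2\setminus\{0\}$. By Proposition \ref{extract}(i) and Lemma \ref{code}(iii), $\T$ has a tiling of period $m$. This contradicts aperiodicity.

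Assume (ii), with limit $f_\infty$. We have
$$\inf_\vv J(x;\emptyset,\vv)\le v(x)\le\sup_\uu J(x;\uu,\emptyset).$$
In these two one-player problems only controls of discounted cost at most $2\|f\|/\lambda$ matter. Up to time $t$, such controls keep the state within $\|b\|t+2e^{\lambda t}\|f\|/(c_0\lambda)$ of $x$. So $v(x)\to f_\infty/\lambda$ as $|x|\to\infty$. By Proposition \ref{extract}(ii) the walk is bounded, which contradicts Lemma \ref{code}(ii).
\end{proof}

\begin{corollary}\label{cor}
Fix $n\ge2$ and $c$ as in Theorem \ref{main}. For each of the properties (P1), (P2) and (P3), no algorithm decides whether a given strictly subadditive menu cost has that property. Moreover, the strictly subadditive menu costs which lack it do not form a recursively enumerable set.
\end{corollary}

\begin{proof}
The tile sets which do not tile the plane are recursively enumerable, since each fails on some finite square. By (B), those which tile the plane are therefore not recursively enumerable. By Theorem \ref{main}, they are exactly the sets $\T$ for which $\chi_\T$ lacks the property, and $\T\mapsto\chi_\T$ is computable.
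\end{proof}

\begin{thebibliography}{99}
\bibitem{AKKR02} L. Adleman, J. Kari, L. Kari and D. Reishus, On the decidability of self-assembly of infinite ribbons, Proc. 43rd IEEE Symposium on Foundations of Computer Science (2002), 530--537.
\bibitem{A16} P. Azimzadeh, A zero-sum stochastic differential game with impulses, precommitment, and unrestricted cost functions, arXiv:1609.09092.
\bibitem{BC97} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, 1997.
\bibitem{B85} G. Barles, Deterministic impulse control problems, SIAM J. Control Optim. 23 (1985), 419--432.
\bibitem{BL84} A. Bensoussan and J.L. Lions, \emph{Impulse Control and Quasi-Variational Inequalities}, Gauthier-Villars, 1984.
\bibitem{B66} R. Berger, The undecidability of the domino problem, Mem. Amer. Math. Soc. 66 (1966).
\bibitem{C13} A. Cosso, Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities, SIAM J. Control Optim. 51 (2013), 2102--2131.
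\bibitem{ELM21} B. El Asri, H. Lalioui and S. Mazid, A zero-sum deterministic impulse controls game in infinite horizon with a new HJBI QVI, arXiv preprint, January 2021.
\bibitem{EM17} B. El Asri and S. Mazid, Zero-sum stochastic differential game in finite horizon involving impulse controls, arXiv:1706.08880.
\bibitem{EK72} R.J. Elliott and N.J. Kalton, The existence of value in differential games, Mem. Amer. Math. Soc. 126 (1972).
\bibitem{ES84} L.C. Evans and P.E. Souganidis, Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations, Indiana Univ. Math. J. 33 (1984), 773--797.
\bibitem{K94} J. Kari, Reversibility and surjectivity problems of cellular automata, J. Comput. System Sci. 48 (1994), 149--182.
\bibitem{LW13} U. Larsson and J. W\"astlund, From heaps of matches to the limits of computability, Electron. J. Combin. 20(3) (2013).
\bibitem{M08} T. Meyerovitch, Finite entropy for multidimensional cellular automata, Ergodic Theory Dynam. Systems 28 (2008); arXiv:math/0703167.
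\bibitem{P24} M. Perninge, Probabilistic representation for viscosity solutions to double-obstacle quasi-variational inequalities, arXiv:2409.04207.
\bibitem{R71} R.M. Robinson, Undecidability and nonperiodicity for tilings of the plane, Invent. Math. 12 (1971), 177--209.
\bibitem{Y90} J.M. Yong, Differential games with switching strategies, J. Math. Anal. Appl. 145 (1990), 455--469.
\bibitem{Y94} J.M. Yong, Zero-sum differential games involving impulse controls, Appl. Math. Optim. 29 (1994), 243--261.
\end{thebibliography}

\end{document}
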